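# A Uniform Bound on the Value of Active Learning about Market Size in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer sells a fixed stock of one product over a finite season. Customers arrive at a constant but unknown Poisson rate, which the retailer learns from sales. An optimal policy accounts for the effect of prices on learning ("active learning"). The certainty-equivalent policy prices as if the current estimate of the rate were exact ("passive learning"). Aviv and Pazgal found numerically that the second policy loses little. We prove that its loss is at most a constant multiple of the monopoly price, uniformly over all inventory levels, all season lengths, and all priors on $(0,\infty)$ with a finite mean. The purchase probability is assumed to be known, to have a nondecreasing hazard rate, and to satisfy a smoothness condition met by exponential, linear, logit and probit demand. The constant depends only on that condition. For exponential demand, the worst-case loss lies between $1/e$ and $4$ times the mean reservation price.

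*Keywords:* Dynamic Pricing, Bayesian Learning, Certainty Equivalence, Revenue Management, Information Relaxation.

# 1 Introduction

A retailer of a seasonal product usually commits to a stock before knowing how popular the product will be. Her prices then have two effects. They determine revenue, and they determine how quickly sales reveal the size of the market. Balancing these effects exactly requires a dynamic program whose state includes her belief. A much simpler approach is to update an estimate of the market size and post the price that would be optimal if the estimate were correct.

Aviv and Pazgal (2005) asked how much this certainty-equivalent policy gives up. For a Gamma prior and exponential reservation prices, they computed losses of at most about 2% when the prior's coefficient of variation is one. They also saw the loss grow with the level of uncertainty. Such computations leave open what happens for large stocks, other demand curves, or priors that are very diffuse or have several modes.

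We give an answer that covers all of these cases. Let $J^*$ be the Bayes-optimal expected revenue, $J^{CE}$ the expected revenue of the certainty-equivalent policy, and $p^*$ the monopoly price. Suppose that the purchase probability is known and has a smooth nondecreasing hazard rate, in the sense of Assumption A below. Theorem 7 shows that

$$0\le J^*-J^{CE}\le C\,p^*$$

for every inventory, every season length and every finite-mean prior on the arrival rate, where $C$ depends only on the demand curve. Active learning is thus worth at most the price of a bounded number of units, however large the stock and however great the uncertainty. For exponential reservation prices, Theorem 8 shows that $C=4$ suffices and that no constant below $1/e$ does.

The usual way to evaluate a learning policy is to compare it with a seller who knows the demand. This cannot give our result, because that seller's advantage over even the optimal policy is unbounded (Proposition 9). We therefore bound the Bayes-optimal revenue directly. We first measure time by exposure to the market. On that clock prices do not change what the first $i$ sales reveal, only how much of the season those sales consume. We then put a shadow price on the season's time, which gives an upper bound that still charges the seller for her ignorance. Certainty equivalence falls short of this bound mainly because it does not hedge on whether the stock is scarce. That is a yes-or-no question, and its entropy limits the total cost of not hedging.

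Section 2 presents the model. Section 3 bounds the optimal revenue, and §4 analyzes the certainty-equivalent policy. Exponential reservation prices are treated in §5, and perfect information in §6. Section 7 concludes. Proofs are in the Appendix.

## 1.1 Relevant Literature

The model with a known arrival rate is that of Gallego and van Ryzin (1994). For known demand, Jasin (2014) shows that re-solving a deterministic model has logarithmic loss. Wang and Wang (2022) obtain a constant loss by comparing directly with the optimal policy, excluding the boundary case in which inventory equals demand at the monopoly price. Ekbatani (2026) proves vanishing additive losses for run-out pricing of a fixed stock in a large market of known size. We share the choice of benchmark with the last two papers. In our problem the market size is unknown, and the prior may concentrate at or near the boundary case.

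The learning model and the policy we analyze are those of Aviv and Pazgal (2005). Lin (2006) studies a related finite-horizon model. Araman and Caldentey (2009) and Farias and Van Roy (2010) study discounted, infinite-horizon versions. The closest guarantee is that of Farias and Van Roy, whose decay balancing policy earns at least a third of the optimal revenue for Gamma priors and exponential reservation prices. Chen and Farias (2013) give a constant-factor guarantee for a finite season with a randomly evolving market size. Guarantees of this kind allow a loss proportional to revenue.

A separate literature treats unknown demand curves and measures regret against a clairvoyant; see Besbes and Zeevi (2009), den Boer and Zwart (2015), and Ao et al. (2026). Without prior information, that regret generally grows with the scale of the problem.

Several of our tools have established origins. The upper bound combines Lagrangian duality with an information relaxation (Brown et al. 2010). The first identity in Lemma 1(iii) is an instance of the relation between relative entropy and estimation loss for Poisson observations (Atar and Weissman 2012). Proposition 2(i) is a discrete counterpart of Oleinik's one-sided estimate for conservation laws.

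# 2 The Model

A store has $q\ge1$ units to sell during a season of length $T$. There is no replenishment and no salvage value. Customers arrive according to a Poisson process with a constant rate, and a customer who sees the price $p$ buys one unit with probability $\alpha(p)$. The seller knows $\alpha$ and observes only sales.

**Assumption A.** For some $\bar p\le\infty$, the function $\alpha$ is continuous, is three times continuously differentiable with $\alpha'<0$ on $(0,\bar p)$, tends to zero at $\bar p$, and vanishes beyond $\bar p$. The price $p^*\in(0,\bar p)$ maximizes $p\alpha(p)$. For some $K\ge1$, the inverse hazard rate $m=-\alpha/\alpha'$ satisfies

$$1\le 1-m'(p)\le K,\qquad m(p)\,|m''(p)|\le K\qquad\text{for }p^*\le p<\bar p. \tag{1}$$

Exponential demand satisfies (1) with $K=1$, and linear demand with $K=2$. For logit and probit demand, $m$ is decreasing and $m,m',m''$ are bounded on $[p^*,\infty)$, so (1) holds for some $K$.

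Let $\Lambda$ be the arrival rate multiplied by $\alpha(p^*)$, that is, the sales rate at the monopoly price. Its prior $\mu$ is any distribution on $(0,\infty)$ with a finite mean. We choose the units of money and time so that

$$p^*=1,\qquad T=q.$$

This loses no generality and does not change $K$. We call the stock *scarce* on the event $S=\{\Lambda>1\}$. Throughout, $C$ denotes a finite constant that depends only on $K$ and may change from line to line. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

## 2.1 The learning process

The *exposure* accumulated by time $s$ is $\int_0^s\alpha(p(u))/\alpha(p^*)\,du$. We use the standard time-change construction of the sales process (Brémaud 1981). Let $G_1<G_2<\cdots$ be the points of a unit-rate Poisson process independent of $\Lambda$, and put $X_0=0$ and $X_i=G_i/\Lambda$. Sale $i\le q$ occurs when the exposure reaches $X_i$, provided that the season has not ended. The $X_i$ are defined for all $i$ and do not depend on the policy. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$.

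After exposure $x$ and $j$ sales, the posterior is proportional to $\lambda^je^{-\lambda x}\mu(d\lambda)$. The seller's estimate of $\Lambda$ is therefore

$$\hat\lambda(x)=\frac{\int\lambda^{i}e^{-\lambda x}\mu(d\lambda)}{\int\lambda^{i-1}e^{-\lambda x}\mu(d\lambda)},\qquad X_{i-1}<x\le X_i .$$

On this interval it is nonincreasing, starting from $E[\Lambda\mid\mathcal F_{i-1}]$. The estimate in force at sale $i$ is

$$\hat\lambda_i=\hat\lambda(X_i)=1/E[\Lambda^{-1}\mid\mathcal F_i]. \tag{2}$$

Given $\mathcal F_{i-1}$, the hazard rate of $X_i$ is $\hat\lambda(x)$. Hence $U_i=\int_0^{X_i}\hat\lambda(x)\,dx$ has independent standard exponential increments. Given $\Lambda$ as well, the hazard rate is $\Lambda$. So if $f(x)\ge0$ is a function of $(x,\Lambda,X_1,\dots,X_{i-1})$, then

$$E f(X_i)=E\int_{X_{i-1}}^{X_i}\Lambda f(x)\,dx. \tag{3}$$

When $f$ does not involve $\Lambda$, the factor $\Lambda$ may be replaced by $\hat\lambda(x)$.

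We measure errors with the convex function $\ell(u)=u-1-\ln u$. It satisfies $\ell(uv)=\ell(u)+\ell(v)+(u-1)(v-1)$. By (2), for any positive $\mathcal F_i$-measurable $c$,

$$E[\ell(c/\Lambda)\mid\mathcal F_i]=E[\ell(\hat\lambda_i/\Lambda)\mid\mathcal F_i]+\ell(c/\hat\lambda_i). \tag{4}$$

For an event $A$ determined by $\Lambda$, let $\hat\lambda^A$ be the estimate under the prior conditioned on $A$.

**Lemma 1** *The following hold for every prior.*

*(i) For $i\ge2$, $E\,\ell(\hat\lambda_i/\Lambda)\le\frac1{2(i-1)}$.*

*(ii) For $\gamma\ge1$ and $i\ge2\gamma+1$, both $\hat\lambda_i/\Lambda-1$ and $E[\Lambda\mid\mathcal F_i]/\Lambda-1$ have $L^\gamma$ norm at most $C_\gamma/\sqrt i$, where $C_\gamma$ depends only on $\gamma$.*

*(iii) Let $A$ be determined by $\Lambda$, with $\pi=\Pr(A)>0$ and $\pi_i=\Pr(A\mid\mathcal F_i)$. Then*

$$\sum_{i\ge1}E[\ell(\hat\lambda_i/\hat\lambda_i^A);A]=\pi\ln\frac1\pi,\qquad \sum_{i\ge1}E\big[\pi_i^2(1-\hat\lambda_i/\hat\lambda_i^A)^2\big]\le\frac14 .$$

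## 2.2 The pricing problem

A policy sets the price as a measurable function of the current time and the earlier sale times. Let $J^*$ be the supremum of expected revenue over policies. For a given policy, $N$ denotes the number of sales and $t_i$ the time remaining at sale $i$. We set $t_0=T$, and $t_i=0$ if $i>N$. The stock just before sale $i$ is $k_i=q-i+1$.

We describe a price $p$ by its *slowdown* $h=\alpha(p^*)/\alpha(p)$, the time needed to gain one unit of exposure. For $h\ge1$, let $P(h)$ be the corresponding price. Then $hP'(h)=m(P(h))$, and the elasticity $\varepsilon(h)=-hP''(h)/P'(h)$ equals $1-m'(P(h))$. Since $m(p^*)=p^*=1$, Assumption A gives

$$P(1)=P'(1)=1,\qquad 0<hP'(h)\le1,\qquad 1\le\varepsilon(h)\le K,\qquad |h\varepsilon'(h)|\le K. \tag{5}$$

For $0<y\le1$, define

$$Q(y)=\max_{h\ge1}\,[P(h)-yh],\qquad D(y,h)=Q(y)-P(h)+yh .$$

If each unit of slowdown costs $y$, then $Q(y)\ge0$ is the best net return from a sale, and $D(y,h)\ge0$ is the loss from using $h$ instead. Prices below $p^*$ do no better, since they satisfy $p\le h\le1$ and so $p-yh\le1-y$.

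The maximizer solves $P'(h)=y$. At that point $Q'(y)=-h$ and $0<Q''(y)=h/(\varepsilon(h)y)\le y^{-2}$. Also $-P''(h)\le Kh^{-2}$. Now $D$ is the first-order Taylor remainder of both $-P$ and $Q$, while $\ell(u/v)$ is the remainder of $-\ln u$ at $v$. Therefore

$$D(P'(g),h)\le K\,\ell(h/g),\qquad D(y,h)\le\ell\big(y/P'(h)\big). \tag{6}$$

## 2.3 The case of full information

Suppose that $\Lambda=\lambda$ is known, and that $k$ units and time $t$ remain. The optimal revenue $J_k(z)$ and the optimal slowdown $h_k(z)$ depend only on $k$ and $z=\lambda t$. Put $y_k=J_k'$ and $J_0=0$. In our notation, the optimality equation of Gallego and van Ryzin (1994) reads

$$J_k(z)-J_{k-1}(z)=Q(y_k(z)),\qquad y_k(z)=P'(h_k(z)),\qquad J_k(0)=0. \tag{7}$$

They show that the optimal price, and hence $h_k(z)\ge1$, is nondecreasing in $z$ and nonincreasing in $k$. For exponential demand, $P(h)=1+\ln h$, and their solution is

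$$J_k=\ln H_k,\qquad h_k=H_k/H_{k-1},\qquad H_k(z)=\sum_{j=0}^kz^j/j!.$$

Let $r(u)=\max\{1,u\}$. A seller who ignored randomness would use the slowdown $r(z/k)$. We need estimates that compare $h_k$ with this rule uniformly in $z$.

**Proposition 2** *Under Assumption A there is a constant $B$, depending only on $K$, such that the following hold for all $k\ge1$ and $z\ge0$, with $b_k=1+B/\sqrt k$.*

*(i) $0\le zh_k'(z)/h_k(z)\le K$.*

*(ii) $k-J_k(k)\le C$.*

*(iii) $r(z/k)/b_k\le h_k(z)\le b_k\,r(z/k)$.*

# 3 Optimal Policies

We bound $J^*$ by relaxing the problem in two ways. The seller is told $\Lambda$ after her $n$th sale, and the deadline is replaced by a charge of $Y\Lambda$ per unit of time. The multiplier $Y$ may depend on $\Lambda$, so she does not know this charge when she prices the first $n$ units. Let

$$W_k(y)=\sup_{z\ge0}\,[J_k(z)-yz].$$

**Proposition 3** *Suppose that Assumption A holds. Let $1\le n\le q$, let $Y$ be a function of $\Lambda$ with values in $(0,1]$, and put $Y_i=E[Y\mid\mathcal F_i]$. Then*

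$$J^*\le E\big[Y\Lambda T+W_{q-n}(Y)\big]+\sum_{i=1}^nE\,Q(Y_i). \tag{8}$$

No policy appears on the right-hand side. A clairvoyant would collect $Q(Y)$ in place of $Q(Y_i)$, so the bound charges $EQ(Y)-EQ(Y_i)\ge0$ for ignorance at sale $i$.

In §4 we take

$$n=\max\{1,\lfloor q/2\rfloor\},\qquad Y=P'(r(\Lambda)).$$

Then $k_i\ge q/2$ for $i\le n$. Revealing $\Lambda$ at this stage gives little away, because $q\le2n+1$ and Lemma 1(i) imply

$$\sum_{i=n+1}^qE\,\ell(\hat\lambda_i/\Lambda)\le\sum_{j=n}^{2n}\frac1{2j}\le\frac34. \tag{9}$$

# 4 The Certainty Equivalent Policy

The certainty-equivalent policy uses the slowdown $h_k(\hat\lambda t)$ when $k$ units and time $t$ remain. As a function of exposure, its remaining time solves

$$t'(x)=-h_{k_i}\big(\hat\lambda(x)t(x)\big)\quad\text{on }(X_{i-1},X_i),\qquad t(0)=T,$$

until it reaches zero, where it stays. Thus $t_i=t(X_i)$. Write $\hat h_i=h_{k_i}(\hat\lambda_it_i)$. Assumption A is in force throughout this section.

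We first list the ways in which this policy falls short of (8).

**Lemma 4** *We have $J^*-J^{CE}\le\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where*

$$\begin{aligned}
\Delta_1&=\sum_{i\le n}E\,D(Y_i,\hat h_i), &\Delta_2&=n\,E[Q(Y);N<n],\\
\Delta_3&=E\big[W_{q-n}(Y)+Y\Lambda t_n-J_{q-n}(\Lambda t_n)\big], &\Delta_4&=\sum_{n<i\le q}E\,D\big(y_{k_i}(\Lambda t_i),\hat h_i\big).
\end{aligned}$$

The four terms account for mispricing the first half of the stock, failing to sell it, leaving the wrong amount of time for the second half, and mispricing the second half.

The main difficulty lies in $\Delta_1$. The upper bound uses the posterior mean of the multiplier, whereas the policy essentially uses the multiplier at the posterior mean. The multiplier has a kink at $\Lambda=1$, so these can differ by the order of the estimation error, $i^{-1/2}$. Summing the squares would give $\ln q$. However, a large difference means that the next sale is informative about whether the stock is scarce, and Lemma 1(iii) limits the total amount of such information.

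**Lemma 5** *Let $r_i=r(\hat\lambda_i)$ and $v_i=Y_i/P'(r_i)$. Then $r_iY_i\le1$, and*

$$\sum_{i\ge1}E\big[D(Y_i,r_i)+\min\{1,(v_i-1)^2\}\big]\le C .$$

We also need the policy to stay on schedule whenever the stock is scarce or is believed to be.

**Lemma 6** *There are a constant $C_0\ge1$, depending only on $K$, and a random variable $\eta\ge q^{-1/2}$ with $E\eta^2\le C/q$, such that the following hold for all $1\le i\le n$ and $\lambda\in\{\Lambda,\hat\lambda_i\}$.*

*(i) $t_i\le k_i(1+C_0\eta)$. If $\lambda\ge1$, then also $t_i\ge k_i(1-C_0\eta)$.*

*(ii) $|\ln r(\lambda t_i/k_i)-\ln r(\lambda)|\le C\eta$.*

Together these estimates bound each $\Delta_j$ by a constant. We state the result in the original units.

**Theorem 7** *Under Assumption A there is a constant $C$, depending only on $K$, such that*

$$0\le J^*-J^{CE}\le C\,p^*$$

*for every inventory $q\ge1$, every season length $T>0$, and every prior on $(0,\infty)$ with a finite mean.*

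In particular, the relative loss $(J^*-J^{CE})/J^*$ is at most $C$ divided by the expected number of units sold at the fixed price $p^*$. For a fixed prior and $T$ proportional to $q$, it is $O(1/q)$.

# 5 Exponential Reservation Prices

For the demand curve of Aviv and Pazgal, a variant of the argument gives an explicit constant. Here $p^*$ is also the mean reservation price.

**Theorem 8** *Let $\alpha(p)=e^{-p/p^*}$. For every $q\ge1$ and $T>0$,*

$$\frac{p^*}{e}\le\sup_\mu\,(J^*-J^{CE})\le4p^*,$$

*where the supremum is over priors on $(0,\infty)$ with a finite mean.*

The lower bound comes from a product that is a great success with probability $1/e$ and otherwise has almost no demand. It then pays to price for success from the start. The certainty-equivalent seller averages the two scenarios and sells her first unit too cheaply. Consequently, the constant in Theorem 7 cannot in general be replaced by a quantity that tends to zero as $q$ grows.

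# 6 The Value of Perfect Information

Let $V=EJ_q(\Lambda T)$ be the expected revenue of a seller who is told $\Lambda$ before the season. The next observation shows why $V$ could not have served as our benchmark.

**Proposition 9** *Let demand be exponential, let $T=q$, and fix an atomless prior on $(1,\infty)$ with a finite mean. Then $V-J^*\to\infty$ as $q\to\infty$.*

In this setting, active learning recovers a vanishing fraction of the revenue that the passive seller loses by not knowing the market.

# 7 Summary

We studied a single product with a constant unknown arrival rate and a known demand curve satisfying Assumption A. In this model, passive learning is within a fixed multiple of the monopoly price of the Bayes-optimal revenue. The guarantee holds for every finite-mean prior, with no asymptotic regime and no nondegeneracy condition.

We have not determined the best constant. For exponential demand it lies between $1/e$ and $4$, and for other curves we have not made it explicit. The results also do not cover unknown price sensitivity, where the exposure is itself unknown to the seller and prices change what each sale reveals.

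# Appendix: Proofs

Two of the proofs use the following expansion. For $h\ge1$ and $0<s\le h$, let $R_h(s)=P'(h/s)/P'(h)$, and put $R_h(0)=0$. Then $sR_h'(s)=\varepsilon(h/s)R_h(s)$. By (5), $R_h$ is increasing, $R_h(s)$ lies between $s$ and $s^K$, and $|R_h''(s)|\le K^2R_h(s)/s^2$. Hence

$$|R_h(s)-1-\varepsilon(h)(s-1)|\le C(s-1)^2(1+s)^K. \tag{10}$$

For $s\ge1/2$ this is Taylor's theorem. For $s<1/2$ the left side is at most $1+K$.

**Proof of Lemma 1.** (i) Apply (4) with $c=(i-1)/X_i$. Since $G_i$ is Gamma with shape $i$,

$$E\,\ell(\hat\lambda_i/\Lambda)\le E\,\ell\big((i-1)/G_i\big)=\psi(i)-\ln(i-1)\le\frac1{2(i-1)},$$

by the standard bound on the digamma function $\psi$.

(ii) Let $\Lambda'$ be a copy of $\Lambda$ that is conditionally independent of it given $\mathcal F_i$. Then $G'=\Lambda'X_i$ has the same law as $G_i$. By Hölder's inequality and the Gamma moments,

$$\|\Lambda'/\Lambda-1\|_\gamma\le\|G'-G_i\|_{2\gamma}\,\|1/G_i\|_{2\gamma}\le C_\gamma/\sqrt i .$$

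By symmetry the same holds for $\Lambda/\Lambda'$. Conditioning on $(\Lambda,\mathcal F_i)$ and using (2) gives this bound for $E[\Lambda\mid\mathcal F_i]/\Lambda-1$ and for $\Lambda/\hat\lambda_i-1$. Finally,

$$1-\Lambda/\hat\lambda_i\le\hat\lambda_i/\Lambda-1\le E[\Lambda\mid\mathcal F_i]/\Lambda-1.$$

(iii) Let $\pi(x)$ be the probability of $A$ given the points $X_j$ in $[0,x]$. By Bayes' rule, $\ln\pi(x)$ has derivative $\hat\lambda-\hat\lambda^A$ between points, and $\pi(x)$ is multiplied by $\hat\lambda_i^A/\hat\lambda_i$ at $X_i$. Applying (3) under the conditioned prior gives

$$E[\ln\pi_i-\ln\pi_{i-1};A]=E[\ell(\hat\lambda_i/\hat\lambda_i^A);A].$$

All terms are integrable, because $EU_i=i$ and $E[\ln\pi_i;A]=E[\pi_i\ln\pi_i]$. Since $i/X_i\to\Lambda$, we have $\pi_i\to\mathbf 1_A$ almost surely, so $E[\pi_i\ln\pi_i]\to0$. Summing over $i$ proves the identity.

The jump of $\pi(x)$ at $X_i$ is $\pi_i(1-\hat\lambda_i/\hat\lambda_i^A)$. The expected sum of the squared jumps of this bounded martingale is at most $\operatorname{Var}(\mathbf 1_A)\le1/4$. ■

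**Proof of Proposition 2.** Differentiating (7) gives $y_k-y_{k-1}=-h_ky_k'$, with $y_0=0$. Equivalently,

$$h_k'=\Gamma(h_k,h_k/h_{k-1}),\qquad\Gamma(h,s)=\frac{1-R_h(s)}{\varepsilon(h)}, \tag{11}$$

where $h_1/h_0$ is read as zero.

(i) Let $\phi_k=-y_k'/y_k=(1-y_{k-1}/y_k)/h_k\ge0$. Then $h_k'/h_k=\phi_k/\varepsilon(h_k)$, and

$$\phi_k'=-\frac{\phi_k^2}{\varepsilon(h_k)}+\frac{y_{k-1}}{h_ky_k}(\phi_{k-1}-\phi_k).$$

The last term is absent for $k=1$. Suppose inductively that $z\phi_{k-1}\le K$. Wherever $z\phi_k>K$, we have $(z\phi_k)'\le\phi_k(1-z\phi_k/K)<0$. Since $z\phi_k$ starts at zero, it never exceeds $K$. Part (i) follows because $\varepsilon\ge1$.

(ii) Take $\lambda=1$ and a season of length $z$. Use the slowdowns that are optimal for exponential demand, and let $g_i$ be the slowdown at sale $i$. By (3), $z$ minus the expected revenue equals

$$E\sum_{i\le N}\big(g_i-P(g_i)\big)+E[\text{time left when the stock runs out}].$$

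The law of the sales process does not depend on $P$. By (6), $g-P(g)\le K\ell(g)$, whereas $g-P(g)=\ell(g)$ for exponential demand. Writing $\Pi_z$ for a Poisson variable with mean $z$, we obtain

$$\int_0^z(1-y_k)=z-J_k(z)\le K\big(z-\ln H_k(z)\big)=-K\ln\Pr(\Pi_z\le k).$$

By the central limit theorem, the right side at $z=k+\sqrt k$ is bounded over $k\ge1$. This proves (ii).

Since $1-y_k$ is nonnegative and nondecreasing, it also gives $1-y_k(k)\le C/\sqrt k$. For the finitely many $k$ with $C/\sqrt k>1/2$, we use $y_k(k)\ge e^{-k}$, which follows from $\phi_k\le1$. As $h_k\le1/y_k$, we conclude that

$$h_k(k)\le1+C/\sqrt k. \tag{12}$$

(iii) For $0\le s\le1$, $\Gamma$ is decreasing in $s$ and $\Gamma\ge(1-s)/K$. By (10), $|\Gamma-(1-s)|\le C(1-s)^2$. So for some $C_1$ depending only on $K$,

$$\frac{1-s}{1+C_1(1-s)}\le\Gamma(h,s)\le(1-s)\big(1+C_1(1-s)\big).$$

Choose $B$ larger than both $3C_1$ and the constant in (12).

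For the lower bound, let $c_k=k+B\sqrt k$. Then $1-c_{k-1}/c_k\le1/k$ and $c_k-c_{k-1}\ge1+B/(2\sqrt k)$. We show by induction that $h_k(z)>z/c_k$. This holds at $z=0$. At a first point of equality we would have $h_k/h_{k-1}\le c_{k-1}/c_k$, so

$$h_k'\ge\frac{c_k-c_{k-1}}{c_k(1+C_1/k)}>\frac1{c_k}.$$

This is impossible when $h_k$ meets the line from above. Together with $h_k\ge1$, this gives the lower bound.

For the upper bound, let $c_0=0$ and $c_k=c(k)$, where $c(u)=u/(1+B/\sqrt u)$. Since $c(u)/u^{3/2}$ is decreasing, $1-c_{k-1}/c_k\le3/(2k)$. With $a=B/\sqrt u$, we have

$$c'(u)=\frac{1+3a/2}{(1+a)^2}\le\frac1{1+a/2},$$

so $c_k-c_{k-1}\le1/(1+B/(2\sqrt k))$. We show by induction that $h_k(z)<z/c_k$ for $z\ge k$. This holds at $z=k$ by (12). At a first point of equality we would have $h_k/h_{k-1}\ge c_{k-1}/c_k$, so

$$h_k'\le\frac{c_k-c_{k-1}}{c_k}\Big(1+\frac{3C_1}{2k}\Big)<\frac1{c_k},$$

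which is again impossible. For $z\le k$, use $h_k(z)\le h_k(k)\le b_k$. ■

**Proof of Proposition 3.** Fix a policy. Let $g(x)$ be its slowdown at exposure $x$, set to zero once the season has ended, and let $p_i$ be the price of sale $i$. Given $(\Lambda,\mathcal F_n)$, the expected revenue after sale $n$ is at most

$$J_{q-n}(\Lambda t_n)\le W_{q-n}(Y)+Y\Lambda t_n .$$

Moreover $t_n\le T-\int_0^{X_n}g(x)\,dx$, with equality if the policy never shuts off demand. Since $g(X_i)$ and $\{N\ge i\}$ are $\mathcal F_i$-measurable, (3) gives

$$E[Y\Lambda t_n]\le E[Y\Lambda T]-\sum_{i\le n}E[Y_i\,g(X_i);N\ge i]. \tag{13}$$

The expected revenue is therefore at most

$$E[Y\Lambda T+W_{q-n}(Y)]+\sum_{i\le n}E[p_i-Y_i\,g(X_i);N\ge i].$$

Now use $p_i-Y_ig(X_i)\le Q(Y_i)$ and $Q\ge0$. ■

**Proof of Lemma 4.** Follow the full-information value $J_k(\Lambda t)$ along the certainty-equivalent path. Between sales it falls at rate $\Lambda y_k(\Lambda t)h_k(\hat\lambda t)$ per unit of exposure. By (7) it falls by $Q(y_k(\Lambda t))$ at a sale, and it ends at zero. Applying (3) conditionally on $\Lambda$, we obtain for $0\le j\le q$

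$$E\Big[J_{q-j}(\Lambda t_j)-\sum_{j<i\le N}P(\hat h_i)\,\Big|\,\Lambda\Big]=E\Big[\sum_{j<i\le N}D\big(y_{k_i}(\Lambda t_i),\hat h_i\big)\,\Big|\,\Lambda\Big]. \tag{14}$$

These quantities are integrable because $J_k(z)\le z$ and $E\Lambda<\infty$. Take $j=n$ and use (13), which is an equality for this policy:

$$J^{CE}\ge E\big[Y\Lambda T-Y\Lambda t_n+J_{q-n}(\Lambda t_n)\big]+\sum_{i\le n}E[P(\hat h_i)-Y_i\hat h_i;N\ge i]-\Delta_4 .$$

Subtracting this from (8) gives

$$J^*-J^{CE}\le\Delta_1+\Delta_3+\Delta_4+\sum_{i\le n}E[Q(Y_i);N<i].$$

By Jensen's inequality, each term of the last sum is at most $E[Q(Y);N<i]\le E[Q(Y);N<n]$. ■

**Proof of Lemma 5.** Let $\sigma_i=r_i/r(\Lambda)$ and $s_i=E[\sigma_i\mid\mathcal F_i]$. By (2), $s_i\le r_i\min\{1,1/\hat\lambda_i\}=1$. Since $Y\le1/r(\Lambda)$, we have $r_iY_i\le s_i\le1$.

Let $\pi_i=\Pr(S\mid\mathcal F_i)$. If $\Pr(S)=0$, then $s_i=1$. Otherwise, since $r_i\ge1$ and $r_i\ge\hat\lambda_i$,

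$$s_i=r_i\big(1-\pi_i+\pi_i/\hat\lambda_i^S\big)\ge1-\pi_i+\pi_i\,\hat\lambda_i/\hat\lambda_i^S .$$

The function $\ell$ is convex and is decreasing on $(0,1]$, so $\ell(s_i)\le\pi_i\,\ell(\hat\lambda_i/\hat\lambda_i^S)$. Lemma 1(iii) gives

$$\sum_iE\,\ell(s_i)\le1/e. \tag{15}$$

Next, $v_i=E[R_{r_i}(\sigma_i)\mid\mathcal F_i]$, and $\sigma_i$ lies between $1$ and $\hat\lambda_i/\Lambda$. With $\xi_i=|\hat\lambda_i/\Lambda-1|$, (10) yields

$$|v_i-1|\le K(1-s_i)+C\,E[\xi_i^2(2+\xi_i)^K\mid\mathcal F_i].$$

We have $(1-s_i)^2\le2\ell(s_i)$. By Lemma 1(ii), $E[\xi_i^4(2+\xi_i)^{2K}]\le C/i^2$ for $i\ge4K+9$. Bounding the earlier terms by one, we get $\sum_iE\min\{1,(v_i-1)^2\}\le C$.

If $|v_i-1|\le1/2$, then (6) gives $D(Y_i,r_i)\le\ell(v_i)\le(v_i-1)^2$. For the other case, define $g$ by $P'(g)=Y_i$. Because $R_g(s)\ge s$ for $s\ge1$, we always have $g/r(\Lambda)\le1+Y/Y_i$. Conditioning on $\mathcal F_i$ gives $g/r_i\le2/s_i$. By (5),

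$$D(Y_i,r_i)\le P(g)-P(r_i)+r_iY_i\le\ln(2/s_i)+s_i\le\ell(s_i)+2 .$$

In both cases $D(Y_i,r_i)\le\ell(s_i)+8\min\{1,(v_i-1)^2\}$, and (15) completes the proof. ■

**Proof of Lemma 6.** Define $\eta$ by

$$q\eta=\sqrt q+\max_{i\le n}|U_i-i|+\max_{i\le n}|G_i-i|+\max_{i\le n}(\hat\lambda_iX_i-i)^++\int_0^{X_n}(\hat\lambda-\Lambda)^+dx .$$

The first two maxima have $L^2$ norm at most $2\sqrt n$ by Doob's inequality. Since

$$\hat\lambda_iX_i-i\le E[G_i-i\mid\mathcal F_i]\le E\big[\max_{j\le n}|G_j-j|\,\big|\,\mathcal F_i\big],$$

the third has norm at most $4\sqrt n$. The part of the integral up to $X_5$ is at most $U_5$. For $i\ge5$, the part over $(X_i,X_{i+1}]$ is at most

$$(G_{i+1}-G_i)\,\big|E[\Lambda\mid\mathcal F_i]/\Lambda-1\big|.$$

These two factors are independent, so the product has norm at most $C/\sqrt i$ by Lemma 1(ii). Minkowski's inequality gives $E\eta^2\le C/q$.

(i) Put $b=1+B\sqrt{2/q}$. Then $b_{k_i}\le b\le C$ and $b-1\le C\eta$. For $x\le X_n$, let $k(x)=k_i$ on $(X_{i-1},X_i]$ and $U(x)=\int_0^x\hat\lambda$. By the definition of $\eta$, $|q-k(x)-U(x)|\le q\eta$.

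The continuous function $F=t+U-q$ starts at zero. Wherever $F>(b-1+\eta)q$, we have $t>bk$, and Proposition 2(iii) gives $-t'\ge\hat\lambda$, so $F'\le0$. Hence $F\le(b-1+\eta)q$, and

$$t(x)\le k(x)(1+C\eta)\qquad\text{for }x\le X_n.$$

This is the upper bound. With Proposition 2(iii), it also gives

$$-t'\le(1+C\eta)\,r(\hat\lambda)\le(1+C\eta)\big(r(\Lambda)+(\hat\lambda-\Lambda)^+\big).$$

If $\lambda\ge1$, then $X_i\le\lambda X_i\le i+q\eta$. Also $\Lambda X_i\le i+q\eta$, so $r(\Lambda)X_i\le i+q\eta$. Integrating gives $q-t_i\le(1+C\eta)(i+2q\eta)$. This proves the lower bound when $\eta\le1$, and the bound is trivial otherwise.

(ii) Put $\eta_0=1/(2C_0)$. By (i), $r(\lambda t_i/k_i)\le r(\lambda)(1+C_0\eta)$. The bound in the other direction is trivial if $\lambda\le1$, and it follows from (i) if $\eta\le\eta_0$.

In the remaining case, use $-t'\le b+(2b/q)\hat\lambda t$. Gronwall's inequality gives $q\le e^{2bU_i/q}(t_i+bX_i)$. Both $U_i$ and $\lambda X_i$ are at most $q(1+\eta)$. Multiplying by $\lambda/q$, we find

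$$\lambda\le e^{2b(1+\eta)}\big(\lambda t_i/q+b(1+\eta)\big)\le e^{C(1+\eta)}\,r(\lambda t_i/k_i).$$

Since $\eta>\eta_0$, we have $1+\eta\le C\eta$. ■

**Proof of Theorem 7.** We bound the four terms of Lemma 4, keeping the notation $b$ and $\eta_0$.

*The term $\Delta_1$.* Write $\hat h_i=r_ie^{\zeta_i}$. By Proposition 2(iii) and Lemma 6(ii), $|\zeta_i|\le C\eta$. Also $e^{\zeta_i}\le2b$, because $t_i/k_i\le2$. From the definition of $D$,

$$D(Y_i,\hat h_i)=D(Y_i,r_i)+D(P'(r_i),\hat h_i)+r_i\big(Y_i-P'(r_i)\big)(e^{\zeta_i}-1).$$

By (6), the second term is at most $K\ell(e^{\zeta_i})\le C\eta^2$. Both $r_iY_i$ and $r_iP'(r_i)$ lie in $(0,1]$, so the third term is at most $C\eta\min\{1,|v_i-1|\}$. Lemma 5 and the inequality $2uv\le u^2+v^2$ give $\Delta_1\le C+CqE\eta^2\le C$.

*The term $\Delta_2$.* If $\Lambda\le1$, then $Q(Y)=0$. If $\Lambda>1$ and $N<n$, then $t_n=0$, and Lemma 6 gives $\eta>\eta_0$ and $\ln\Lambda\le C\eta$. In that case $Q(Y)\le P(\Lambda)\le1+\ln\Lambda\le C\eta^2$. Thus $\Delta_2\le CqE\eta^2\le C$.

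*The term $\Delta_3$.* Put $k=q-n$, $z=\Lambda t_n$ and $\rho=r(\Lambda)$. Then $Y\le1/\rho$, $Yz\le q$, and $\Delta_3=E\Sigma$, where

$$\Sigma=\sup_{z'\ge0}\int_z^{z'}\big(y_k(u)-Y\big)\,du .$$

If $q=1$, then $\Sigma=Yz\le1$. Let $q\ge2$, so that $k\ge q/2$. Since $k_n=k+1$, Lemma 6, Proposition 2(iii) and (5) give

$$|\ln r(z/k)-\ln\rho|\le C\eta,\qquad|\ln(y_k(z)/Y)|\le C\eta .$$

The function $y_k$ is nonincreasing. By Proposition 2(iii), $y_k(u)\le Y$ for $u\ge bk\rho$, and $y_k(u)\ge Y$ for $k\le u\le k\rho/b$.

Suppose first that $\eta\le\eta_0$. Then $|y_k(z)-Y|\le C\eta/\rho$.

- Let $z'>z$. If $\Lambda\le1$, then $Y=1$ and the integral is nonpositive. Otherwise $z\ge k\rho(1-C\eta)$, so the integrand is positive on a set of length at most $Ck\rho\eta$. It is at most $C\eta/\rho$ there.
- Let $z'<z$, so that we integrate $Y-y_k$ over $[z',z]$. The part within $[0,k]$ is at most $k-J_k(k)\le C$. Beyond $k$, the integrand is positive only between $k\rho/b$ and $z\le k\rho(1+C\eta)$. It is at most $C\eta/\rho$ there.

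Hence $\Sigma\le C+Cq\eta^2$.

Suppose next that $\eta>\eta_0$. For $z'<z$, the integral is at most $Yz\le q$. For $z'>z$, it is nonpositive unless $z<bk\rho$. In that case $y_k(u)\le b/r(u/k)$ bounds it by

$$\int_z^{bk\rho}y_k(u)\,du\le bk\Big(1+\ln\frac{b\rho}{r(z/k)}\Big)\le Cq(1+\eta).$$

Again $\Sigma\le Cq\eta^2$. Therefore $\Delta_3\le C$.

*The term $\Delta_4$.* Put $w=\hat\lambda_i/\Lambda$ and $v=\hat h_i/h_{k_i}(\Lambda t_i)$. By Proposition 2, $v$ lies between $1$ and $w^K$, and $v\le b_1^2\max\{1,w\}$. For $w\le2$ this gives $\ell(v)\le\ell(w^K)\le C\ell(w)$. For $w>2$ it gives $\ell(v)\le Cw\le C\ell(w)$. By (6) and (9), $\Delta_4\le C$. ■

**Proof of Theorem 8.** Here $K=1$, $y_k=1/h_k$, $Q(y)=-\ln y$ and $D(y,h)=\ell(yh)$. We keep $n=\max\{1,\lfloor q/2\rfloor\}$ and put $\pi=\Pr(S)$. Terms involving an event of probability zero are omitted.

*Step 1: full-information inequalities.* Let $a_k=z/h_k(z)$ and $a_0=0$. The formula $h_k=H_k/H_{k-1}$ gives $h_k=1+(z-a_{k-1})/k$, and hence $z/k\le h_k\le1+z/k$. With (11) and Proposition 2(i),

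$$(h_k-1)(k-a_k)=a_k-a_{k-1}=zh_k'/h_k\le1. \tag{16}$$

For $\delta=h_k-1$, this says $k\delta^2\le1+(z-k+1)\delta$, and so

$$(h_k(z)-1)^2\le\frac2k+\frac{(z-k+1)^2}{k^2}. \tag{17}$$

Inequality (16) can also be written $kz\le a_k(k+1+z-a_k)$. Since $a_{k+1}=(k+1)z/(k+1+z-a_k)$, it follows that $y_{k+1}\le\frac{k+1}ky_k$. Evaluating (7) at the point $z$ where $y_k(z)=y$, we get

$$W_{k+1}(y)\ge W_k(y)-\ln y-\ln\frac{k+1}k\qquad(k\ge1). \tag{18}$$

For $\lambda\ge1$, consider $\exp(J_q(\lambda w)-w)=E[\lambda^{\Pi_w};\Pi_w\le q]$. It is decreasing for $w\ge q$. For $w\le q$, the monotone likelihood ratio of the Poisson family and $\Pr(\Pi_q\le q)\ge1/2$ bound it by

$$E[\lambda^{\Pi_q}\mid\Pi_q\le q]\le2E[\lambda^{\Pi_q};\Pi_q\le q].$$

Thus $W_q(1/\lambda)\le J_q(\lambda q)-q+\ln2$. For $q\ge2$ we have $q/(q-n)\le2$, so (18) yields

$$q+W_{q-n}(1/\lambda)+n\ln\lambda\le J_q(\lambda q)+\ln4. \tag{19}$$

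For $q=1$, (19) reads $1+\ln\lambda\le\ln(1+\lambda)+\ln4$, which also holds.

*Step 2: the optimal revenue.* Tell the seller whether $S$ occurs. On $S^c$, bound her revenue by $J_q(\Lambda q)$. On $S$, apply Proposition 3 to the conditioned prior with $Y=1/\Lambda$, so that $Y_i=1/\hat\lambda_i^S$. By (2), $E[\ln(\Lambda/\hat\lambda_i^S);S]=E[\ell(\hat\lambda_i^S/\Lambda);S]$. This is finite because $\hat\lambda_i^S\ge1$. Using (19),

$$J^*\le V+\pi\ln4-\sum_{i\le n}E[\ell(\hat\lambda_i^S/\Lambda);S]. \tag{20}$$

*Step 3: the certainty-equivalent revenue.* Let $L_i=\ell\big(\hat h_i/h_{k_i}(\Lambda t_i)\big)$, which is zero for $i>N$. By (14), $V-J^{CE}=\sum_{i\le q}EL_i$. Proposition 2(i) gives $L_i\le\ell(\hat\lambda_i/\Lambda)$. By (9), the terms with $i>n$ total at most $3/4$. By (4) under the conditioned prior and Lemma 1(iii),

$$\sum_{i\le n}E[L_i;S]\le\sum_{i\le n}E[\ell(\hat\lambda_i^S/\Lambda);S]+\pi\ln\frac1\pi. \tag{21}$$

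To treat $S^c$, put $\delta_i=h_{k_i}(t_i)-1$ and $\beta_i=\hat\lambda_i/\hat\lambda_i^{S^c}\ge1$. Both are $\mathcal F_i$-measurable. On $S^c$, both $\Lambda$ and $\hat\lambda_i^{S^c}$ are at most one. By Proposition 2(i), the ratio $\hat h_i/h_{k_i}(\Lambda t_i)$ then lies between $1/(1+\delta_i)$ and $(1+\delta_i)\beta_i$. Since $\ell(1/u)\le\ell(u)$ for $u\ge1$,

$$L_i\le\ell\big((1+\delta_i)\beta_i\big)\le\ell(\beta_i)+\delta_i^2/2+\delta_i(\beta_i-1)\qquad\text{on }S^c .$$

Let $d=\sum_{i\le n}E\delta_i^2$. Condition the last term on $\mathcal F_i$, and apply the Cauchy–Schwarz inequality and both parts of Lemma 1(iii) with $A=S^c$:

$$\sum_{i\le n}E[L_i;S^c]\le(1-\pi)\ln\frac1{1-\pi}+\frac d2+\frac{\sqrt d}2. \tag{22}$$

Because $h_k(z)\ge z/k$, we have $t_i\le q\Theta_i$, where $\Theta_i=\exp\big(-\sum_{j\le i}(U_j-U_{j-1})/k_j\big)$. The increments are independent standard exponentials, so

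$$E\Theta_i=\frac{k_i}{q+1},\qquad\operatorname{Var}\Theta_i=\frac{ik_i}{(q+1)^2(q+2)}.$$

For $i\le n$ we have $i\le k_i$ and $i\le(q+1)/2$. Therefore

$$E(q\Theta_i-k_i+1)^2\le\frac{qik_i+i^2}{(q+1)^2}\le\frac{k_i}2 .$$

By (17) and the monotonicity of $h_k$, $E\delta_i^2\le5/(2k_i)$. Hence $d\le\frac52\ln2<1.74$ for $q\ge2$. For $q=1$, $\delta_1=t_1\le1$, so the same bound holds.

Combining (20)–(22), the sums in (20) and (21) cancel. Since $\pi\ln\frac4\pi+(1-\pi)\ln\frac1{1-\pi}\le\ln5$,

$$J^*-J^{CE}\le\ln5+\frac34+\frac{1.74}2+\frac{\sqrt{1.74}}2<4 .$$

*Step 4: the lower bound.* Let $\Lambda=M$ with probability $\pi$, and $\Lambda=1/M$ otherwise. The policy that is optimal for the known rate $M$ shows that $J^*\ge\pi J_q(Mq)$. In the low state, any policy earns at most $q/M$. By (14),

$$J^*-J^{CE}\ge\pi E[L_1\mid\Lambda=M]-q/M .$$

Condition on $\Lambda=M$ and $G_1=g$, and let $M\to\infty$. Then

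$$\hat\lambda_1/M\to\beta(g)=\frac{\pi e^{-g}}{\pi e^{-g}+1-\pi}.$$

Before the first sale $-t'\le1+Mt/q$, so $t_1\ge qe^{-g/q}-g/M$. Since $h_q(z)\sim z/q$ as $z\to\infty$, we get $L_1\to\ell(\beta(g))$. By Fatou's lemma,

$$\liminf_{M\to\infty}(J^*-J^{CE})\ge\pi\int_0^\infty\ell(\beta(g))e^{-g}dg .$$

The substitution $u=e^{-g}$ gives

$$\int_0^\infty(\beta-1)e^{-g}dg=\frac{1-\pi}\pi\ln(1-\pi),\qquad\int_0^\infty(\ln\beta)\,e^{-g}dg=\ln\pi+\frac{1-\pi}\pi\ln(1-\pi).$$

The lower bound is therefore $\pi\ln(1/\pi)$, which equals $1/e$ at $\pi=1/e$. ■

**Proof of Proposition 9.** Here $\Pr(S)=1$, so (20) gives $V-J^*\ge\sum_{i\le n}E\,\ell(\hat\lambda_i/\Lambda)-\ln4$. The summands do not depend on $q$. Partition the values of $\Lambda$ into $M$ events $A_1,\dots,A_M$ of probability $1/M$ each. By (4) under each conditioned prior and Lemma 1(iii),

$$\sum_{i\ge1}E\,\ell(\hat\lambda_i/\Lambda)\ge\sum_{j=1}^M\sum_{i\ge1}E[\ell(\hat\lambda_i/\hat\lambda_i^{A_j});A_j]=\ln M .$$

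Since $M$ is arbitrary, the series diverges. ■
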